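# The Dimension Limit of Joint Variable Screening in Accelerated Failure Time Models with Gaussian Covariates, Bounded Follow-up and Conditionally Centered Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverse probability weighted screening needs only a mean restriction and a tail bound on the regression error, and its theory is usually developed for studies of bounded length. We determine how many covariates any method can screen under these conditions. We assume Gaussian covariates, independent censoring with an atom at the end of follow-up, and conditionally centered sub-Gaussian errors whose law may depend on the covariates. Suppose the active coefficients are at least of order $n^{-\kappa}$ and the condition number is at most of order $n^\tau$, with $\kappa+\tau>0$. The critical value of $\log p$ is then $n^{1-(\kappa+\tau/2)(2+\gamma)+o(1)}$, where $\gamma$ is the noise-to-signal ratio. In ultrahigh dimensions with known covariance, we also find the exact constant when the bound on the condition number equals one or diverges. If the errors are only sub-exponential, no polynomially small signal can be screened uniformly. The attaining procedures use exhaustive search in general.

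*Key words and phrases:* Identification at infinity, inverse probability weighting, minimax lower bound, survival data, ultrahigh dimensional covariates.

## 1. Introduction

Genomic studies of survival record very many covariates on patients who are followed for a fixed period. The analysis often starts by reducing the covariates to a short list that should contain every relevant one. It is useful to know how weak the effects can be, and how many candidates there can be, before this becomes impossible.

Let $T$ be the survival time, $C$ the censoring time, and $X\in\mathbb R^p$ the covariates, with covariance $\Sigma$. We observe $n$ independent copies of $(T\wedge C,\Delta,X)$, where $\Delta=\mathbf 1\{T\le C\}$. The accelerated failure time (AFT) model and its active set are
$$Y=\log T=X^{\mathsf T}\beta+\varepsilon,\qquad \mathcal M_\star=\{j:\beta_j\ne0\}.\tag{1.1}$$
Following Fan and Lv (2008), we seek a set of at most $d=\lfloor n/\log n\rfloor$ covariates that contains $\mathcal M_\star$.

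Marginal screening methods for survival data include those of He, Wang, and Hong (2013) and Song et al. (2014). To avoid conditions on marginal effects, Fang and Xu (2020) applied the projection of Wang and Leng (2016) to a response weighted by the inverse probability of censoring (IPC). They assume bounded follow-up and a conditional tail bound, and do not require $\varepsilon$ to be independent of $X$. They allow $O(n^\nu)$ active coefficients of size at least a multiple of $n^{-\kappa}$, and condition number $O(n^\tau)$. For sub-Gaussian tails, their Theorem 2 requires
$$\log p=o\left(\min\{n^{1-5\tau-2\kappa-\nu}/\log n,\ n^{1/4-\tau-\kappa/2}\}\right).\tag{1.2}$$

We ask what the best possible version of (1.2) is, for Gaussian covariates and conditionally centered sub-Gaussian errors. The answer depends on a quantity absent from (1.2), the noise-to-signal ratio. A small coefficient can act entirely on survival times beyond the end of the study. It must become visible only in subjects who are almost certain to fail during follow-up, and the noise-to-signal ratio determines how many such subjects there are.

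This mechanism is known as identification at infinity (Chamberlain, 1986; Andrews and Schafgans, 1998). Khan and Tamer (2010) showed that convergence rates depend on relative tails in binary response and treatment effect models. For the AFT model with independent errors and fixed dimension, Ding and Nan (2015) proved that an unbounded covariate makes the intercept estimable under bounded follow-up. These are the closest results we know, and none treats screening. We give a lower bound for all screening methods and procedures that attain it, in some cases with the exact constant.

Section 2 describes the procedures. Section 3 states the lower and upper bounds. Section 4 constructs the pilot estimator that the procedures need, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

## 2. The Joint Screening Methods

Let $C_{\max}$ be the length of follow-up and $c=\log C_{\max}$. Let $\sigma^2$ be the sub-Gaussian parameter of the error, $r^2=\beta^{\mathsf T}\Sigma\beta$, and $\gamma=\sigma^2/r^2$. Suppose there are at most $s$ active coefficients, each of size at least $a$, and that $\Sigma$ has condition number at most $K$. Define the effective signal
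$$\alpha=2a\sqrt K/(K+1).$$
The procedures take $c,\sigma,\alpha$ and $s$ as inputs.

The data carry information only on $Y^c=Y\wedge c$. Put
$$B(t)=\frac{\sigma^2}{et}\exp\left(-\frac{t^2}{2\sigma^2}\right)\quad(t>0),\qquad B(t)=\infty\quad(t\le0).$$
The inequality $x_+\le e^{\lambda x-1}/\lambda$ with $\lambda=t/\sigma^2$ gives $E\{(\varepsilon-t)_+\mid X\}\le B(t)$. Hence
$$E(Y^c\mid X)=X^{\mathsf T}\beta-b(X),\qquad 0\le b(X)\le B(c-X^{\mathsf T}\beta).\tag{2.1}$$

Split the data into blocks of sizes $n_1=\lfloor n/\log n\rfloor$ and $n_2=n-n_1$. From the first block, compute the left-continuous Kaplan–Meier estimator $\widehat G$ of $G(y)=P(\log C\ge y)$, and the $s$-sparse pilot $\tilde\beta$ of Section 4. Let $\Delta^c=\mathbf 1\{\log C\ge Y^c\}$. It equals one exactly when $\Delta=1$ or $T\wedge C=C_{\max}$, and then $Y^c$ is observed. In the second block, set
$$U_i=X_i^{\mathsf T}\tilde\beta,\qquad R_i=\frac{\Delta_i^c(Y_i^c-U_i)}{\widehat G(Y_i^c)},\qquad H_i=\tfrac12B(c-U_i).$$

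**Known covariance.** Let $\Omega=\Sigma^{-1}$ and $W_{ij}=(\Omega X_i)_j/\sqrt{\Omega_{jj}}$. For each $j$ with $\tilde\beta_j=0$, compute
$$S_j=\sum_{i>n_1}\psi_{ij}R_i,\qquad \psi_{ij}=\operatorname{sgn}(W_{ij})(\alpha|W_{ij}|-H_i)_+\mathbf 1\{|W_{ij}|\le\log n\}.\tag{2.2}$$
The set $\widehat{\mathcal M}_1$ consists of the support of $\tilde\beta$, completed to size $d$ by the indices with the largest $|S_j|$.

**Unknown covariance.** Let $\mathcal T=\{i>n_1:B(c-U_i)\le\alpha/40\}$ and $m=|\mathcal T|$. Let $\mathrm{RSS}(\mathcal M)$ be the residual sum of squares from regressing $U_i+R_i$, $i\in\mathcal T$, on the covariates in $\mathcal M$. Define
$$\widehat{\mathcal M}_2=\arg\min_{|\mathcal M|\le s}\{\mathrm{RSS}(\mathcal M)+\omega|\mathcal M|\},\qquad\omega=m\alpha^2/128.\tag{2.3}$$

Several ingredients are borrowed. IPC responses go back to Koul, Susarla, and Van Ryzin (1981). Weights thresholded at a bias bound appear in Sacks and Ylvisaker (1978), and scores based on a residualized covariate in Zhang and Zhang (2014). Our analysis of (2.3) uses the subset comparison familiar from Wainwright (2009).

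## 3. The Sure Screening Properties and Their Limits

The constants $r,\sigma,\kappa_0>0$ and the law of $C$ are fixed, while $p,a,s,K$ depend on $n$. Let $\mathcal P_n$ be the class of models (1.1) satisfying the following assumptions.

**B1.** $X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and condition number at most $K$.

**B2.** $E(e^{\lambda\varepsilon}\mid X)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In particular, $E(\varepsilon\mid X)=0$.

**B3.** $\beta^{\mathsf T}\Sigma\beta=r^2$, $|\mathcal M_\star|\le s$, and $\min_{j\in\mathcal M_\star}|\beta_j|\ge a$.

**B4.** $C\in(0,C_{\max}]$ is independent of $(X,T)$. Its only atom is at $C_{\max}$, with mass $\delta_1>0$.

Throughout, we assume that
$$p\ge n,\qquad a\le r/2,\qquad n^{-1/\kappa_0}\le\alpha\le n^{-\kappa_0},\qquad 3\le s\le4r^2/\alpha^2.$$

*Remark 1:* The upper bound on $s$ costs nothing. Indeed, $\lambda_{\min}(\Sigma)\ge1/K$ and $a^2/K\ge\alpha^2/4$, so B3 forces $|\mathcal M_\star|\le4r^2/\alpha^2$.

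*Remark 2:* B1, B3 and B4 are the Gaussian case of Assumptions A1 and A3–A5 of Fang and Xu (2020). Their A2 concerns the weighted error $\Delta\varepsilon/G(Y)$. Read literally, it requires $E(\varepsilon\mathbf 1\{Y\le c\}\mid X)=0$, which fails for the normal errors in their own example. Their Remark 3 justifies A2 by a tail bound on $\varepsilon$ itself, and B2 is that bound, imposed conditionally on $X$. Our comparisons with (1.2) refer to this reading.

For independent standard normal variables $V$ and $W$, define
$$I(z)=\frac1{2\sigma^2}E\left\{z|W|-\tfrac12B(c+rV)\right\}_+^2.\tag{3.1}$$
Without the term $B$, this would be the usual information $z^2/(2\sigma^2)$. Lemma 1 below shows that, as $z\downarrow0$ and with $L_z=\log(1/z)$,
$$I(z)\asymp z^{2+\gamma}L_z^{(\gamma-1)/2}\exp\left(c\sigma\sqrt{2L_z}/r^2\right).\tag{3.2}$$

We first state the lower bound. Let $\alpha^+=a\min\{1,2/\sqrt{K+1}\}$ and
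$$\Pi_n=\sup_{\widehat{\mathcal M}}\ \inf_{P\in\mathcal P_n}P\left(\mathcal M_\star\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d\right).$$
The supremum is over all procedures, including randomized ones and those given $\Sigma$ and $G$.

**Theorem 1.** *Under B1–B4, if $nI(\alpha^+)\le(1-\delta)\log(p/d)$ for a fixed $\delta\in(0,1)$, then $\Pi_n\to0$.*

In the proof, the conditional error laws converge to a single normal law in total variation, uniformly in $X$. A vanishing departure from independent normal errors therefore suffices.

**Theorem 2.** *Under B1–B4, if $nI(\alpha)\ge(1+\delta)\log(p/d)$ for a fixed $\delta>0$, and $\log s=o\{\log(p/d)\}$, then the known-covariance procedure satisfies*
$$\inf_{P\in\mathcal P_n}P(\mathcal M_\star\subset\widehat{\mathcal M}_1)\to1.$$

The condition on $s$ holds if $s$ is bounded or $\log p/\log n\to\infty$. We always have $1\le\alpha^+/\alpha\le2/\sqrt3$, and the ratio tends to one if $K=1$ or $K\to\infty$. In these two cases, under the condition on $s$, $\Pi_n$ passes from zero to one at
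$$nI(\alpha)=\log(p/d).$$

Not knowing $\Sigma$ costs at most a constant factor when $\log(p/d)\asymp\log p$, even if exact selection is required.

**Theorem 3.** *Under B1–B4, there is a constant $M_0$ such that, if $nI(\alpha)\ge M_0\log p$, then*
$$\inf_{P\in\mathcal P_n}P(\widehat{\mathcal M}_2=\mathcal M_\star)\to1.$$

Theorems 1 and 3, together with (3.2), give the optimal form of (1.2).

**Corollary 1.** *Under B1–B4, let $a\asymp n^{-\kappa}$ and $K\asymp n^\tau$, where $\kappa,\tau\ge0$ and $\kappa+\tau>0$. Put*
$$\xi_\star=1-(\kappa+\tau/2)(2+\gamma).$$
*If $\log p\le n^\xi$ for some $\xi\in(0,\xi_\star)$, then $\widehat{\mathcal M}_2$ is uniformly selection consistent. If $\log p\ge n^\xi$ for some $\xi>\max(\xi_\star,0)$, or if $\xi_\star<0$, then $\Pi_n\to0$.*

For example, take $r=\sigma$ and $\tau=\nu=0$. The optimal exponent is $1-3\kappa$, while that of (1.2) is $1/4-\kappa/2$. At $\kappa=0.1$, the exponent improves from $0.2$ to $0.7$. For $0.3<\kappa<1/2$, no method attains the range (1.2) uniformly over $\mathcal P_n$. For $\kappa>1/3$, uniform screening is impossible even at $p=2n$.

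Fang and Xu (2020) also consider sub-exponential errors and errors with finitely many moments. For these, the obstruction is stronger.

**Theorem 4.** *Assume B1, B3 and B4, and require B2 only for $|\lambda|\le\lambda_0$, where $\lambda_0>0$ is fixed. Then $\Pi_n\to0$ for every $p\ge n$, however small $\kappa_0$ is.*

## 4. The Pilot Estimator

The informative subjects are defined by the unknown $\beta$, and the bias in (2.1) need not be small in the full sample. We locate these subjects using moment inequalities, as Khan and Tamer (2009) did for censored quantile models. Put
$$t_n=(\log n)^{1/3},\qquad\rho_n=e^{-(\log n)^{1/2}},\qquad h_n=e^{-(\log n)^{3/4}}.$$
With $y=(X^{\mathsf T}\beta)\wedge(c-t_n)$, we have $Y^c\ge y+\varepsilon-(\varepsilon-t_n)_+$. Therefore
$$(X^{\mathsf T}\beta)\wedge(c-t_n)-B(t_n)\le E(Y^c\mid X)\le X^{\mathsf T}\beta.\tag{4.1}$$

Let $\mathbb P_1$ denote the average over the first block, and let $\widetilde Y=\Delta^cY^c/\widehat G(Y^c)$. Let $\mathcal A$ be the class of intersections of two open or closed half-spaces with $2s$-sparse normal vectors. Take $\tilde\beta$ to be any $s$-sparse vector $u$ such that, for all $A\in\mathcal A$,
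$$\mathbb P_1\left[\{(X^{\mathsf T}u)\wedge(c-t_n)-B(t_n)\}\mathbf 1_A\right]-h_n\le\mathbb P_1(\widetilde Y\mathbf 1_A)\le\mathbb P_1(X^{\mathsf T}u\,\mathbf 1_A)+h_n.\tag{4.2}$$
Set $\tilde\beta=0$ if there is none. Write $\|u\|_\Sigma^2=u^{\mathsf T}\Sigma u$.

**Proposition 1.** *Under B1–B4, suppose that*
$$\log p\le n^{1-c_0}\alpha^2\quad\text{for some fixed }c_0>0.\tag{4.3}$$
*Then $P(\|\tilde\beta-\beta\|_\Sigma\le\rho_n)\to1$ uniformly over $\mathcal P_n$.*

Solving (4.2) involves an exhaustive search. There is a fast alternative when the covariates are independent and one effect is strong. Among the $2p$ sets $A=\{\pm x_j\ge t_n\}$, choose the one minimizing $\mathbb P_1(\widetilde Y\mathbf 1_A)$. Compute $\hat\theta_k=\mathbb P_1(\widetilde YX_k\mathbf 1_A)/E(X_k^2\mathbf 1_A)$, and keep the $s$ entries of largest magnitude.

**Proposition 2.** *Under the conditions of Proposition 1, suppose that $\Sigma$ is the identity and $\max_j|\beta_j|\ge b_0$ for a fixed $b_0>0$. Then this alternative pilot satisfies the same conclusion.*

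On this subclass, Theorem 2 holds with a procedure that takes $O(np)$ operations, the cost of marginal screening.

## 5. Discussion

Under a conditional mean restriction, bounded follow-up changes the exponent of the screening problem. The optimal exponent depends on the noise-to-signal ratio and does not depend on the sparsity. The censoring law enters the sharp threshold only through $C_{\max}$.

The lower bounds use error laws that depend on $X$, so they do not apply to the smaller model with exactly independent errors. We have not determined the exact constant for unknown $\Sigma$ or for fixed $K>1$, nor whether a polynomial-time pilot exists in general. The tuning sequences were chosen for the asymptotic theory, and we make no claim about small samples.

## Supplementary Material

Here $M$ denotes a constant that may change from line to line. All bounds are uniform over the model class. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $\bar\Phi$ for the standard normal tail.

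### S1. Preliminaries

Let $F(z)=P\{B(c+rV)\le z\}$.

**Lemma 1.** *As $z\downarrow0$, we have $F(xz)/F(z)\to x^\gamma$ for each $x>0$, relation (3.2) holds, and*
$$I(z)\sim\frac{2^\gamma E|W|^\gamma}{(2+\gamma)\sigma^2}z^2F(z),\qquad Ee^{-B(c+rV)/(2z)}=O\{F(z)\}.$$
*For $z\asymp\alpha$, replacing $rV$ by $r'V$ with $|r'-r|\le\rho_n$ changes $F(z)$, $I(z)$ and the last expectation by factors $1+o(1)$.*

*Proof.* Let $B(t)=z$. Then $F(z)=\bar\Phi\{(t-c)/r\}$. With $h$ the normal hazard function,
$$\frac{d\log F}{d\log z}=\frac{h\{(t-c)/r\}}{r(t/\sigma^2+1/t)}.$$
This is bounded on $t>0$ and tends to $\gamma$ as $t\to\infty$. The first claim follows, as does $F(xz)\le(1+x^M)F(z)$. Next,
$$2\sigma^2I(z)=2z^2E\int_0^1W^2(1-x)F(2z|W|x)\,dx,\qquad Ee^{-B(c+rV)/(2z)}=\int_0^\infty e^{-x}F(2zx)\,dx.$$
Dominated convergence and $E|W|^{2+\gamma}=(1+\gamma)E|W|^\gamma$ give the two displayed claims. Relation (3.2) follows from Mills' ratio, because $e^{-t^2/(2\sigma^2)}=etz/\sigma^2$ and $t=\sigma\sqrt{2L_z}+o(1)$.

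Finally, the densities of $rV$ and $r'V$ have ratio $1+o(1)$ on $[-\log n,\log n]$. The complement contributes negligibly, whereas all three quantities are at least $n^{-M}$. ∎

We use two published inequalities. First, by Sauer's lemma, $\mathcal A$ picks out at most $\exp(Ms\log p)$ subsets of $k\le n$ points. The Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi, 1996, Theorem 12.5) then gives, for $k$ i.i.d. points,
$$P\left(\sup_{A\in\mathcal A}|\mathbb P_k(A)-P(A)|>x\right)\le8\exp(Ms\log p-kx^2/32).\tag{S.1}$$

Second, let $\widehat F_1$ be the Kaplan–Meier estimator of a distribution function $F_1$, based on $k$ observations independently censored by a variable with distribution function $F_2$. Bitouzé, Laurent, and Massart (1999) proved that
$$P\{\sqrt k\,\|(1-F_2)(\widehat F_1-F_1)\|_\infty>x\}\le2.5e^{-2x^2+Mx}.$$
We apply this to $C$ censored by $T$. Since $P(Y\ge c)\ge(1-e^{-2})\bar\Phi\{(c+2\sigma)/r\}$, with probability tending to one,
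$$\sup_{y\le c}|\widehat G(y)-G(y)|\le n^{-1/2}\log n.\tag{S.2}$$

### S2. Proofs of Theorems 1 and 4

**The covariates.** Let $N=\lfloor(p-1)/2\rfloor$, $r_0^2=r^2-(\alpha^+)^2$, and $V=-X_1$. For $1\le j\le N$ we define a coefficient vector $\beta^{(j)}$.

If $K\le3$, take $\Sigma$ to be the identity and $\beta^{(j)}=-r_0e_1+ae_{2j}$. If $K>3$, give each pair $(X_{2k},X_{2k+1})$ correlation $(K-1)/(K+1)$, set all other correlations to zero, and take $\beta^{(j)}=-r_0e_1+a(e_{2j}-e_{2j+1})$.

In both cases $\Sigma$ does not depend on $j$, B1 and B3 hold for large $n$, and
$$X^{\mathsf T}\beta^{(j)}=-r_0V+\alpha^+W_j,$$
where $W_j$ is standard normal and independent of $V$.

**The response.** Fix a small $\eta>0$ and let $\sigma_0^2=(1-\eta)\sigma^2$. Define the following functions of $V$:
$$t=\max(c+r_0V,t_n),\quad w=\sigma^2/t,\quad\pi=(1-\eta)e^{-1-t^2/(2\sigma^2)},\quad L_0=t+w/2+1/n.$$
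Then $\pi w=(1-\eta)B(t)$. Put $\phi_j=\operatorname{sgn}(W_j)(\alpha^+|W_j|-\pi w/2)_+$, so that $|\alpha^+W_j-\phi_j|\le\pi w/2$.

Under the law $Q_j$, draw $\chi\sim\mathrm{Bernoulli}(\pi)$ given $X$ and an independent $Z\sim N(0,1)$, and set
$$Y=-r_0V+\begin{cases}L_0+(\alpha^+W_j-\phi_j)/\pi,&\chi=1,\\ (\phi_j-\pi L_0)/(1-\pi)+\sigma_0Z,&\chi=0.\end{cases}$$
Then $E(Y\mid X)=X^{\mathsf T}\beta^{(j)}$. When $\chi=1$ we have $Y>c$, so the value of $Y$ is never observed. Define $Q_0$ by replacing $W_j$ and $\phi_j$ by zero in this formula.

**Verification of B2.** Given $X$, the error under $Q_j$ is
$$\varepsilon=\frac{L(\chi-\pi)}{1-\pi}+(1-\chi)\sigma_0Z,\qquad L=L_0+\frac{\alpha^+W_j-\phi_j}{\pi}-\alpha^+W_j.$$
On $\Gamma_j=\{|V|\le\log n,\ |W_j|\le\log n\}$, the point $L$ is within $1/n+\alpha^+\log n$ of $[t,t+w]$, and $t_n\le t\le M\log n$. Hence $L^2/(2\sigma^2)\le t^2/(2\sigma^2)+1+o(1)$. For large $n$, this gives
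$$\pi\le(1-\eta/2)e^{-L^2/(2\sigma^2)}.\tag{S.3}$$

Fix any $\lambda_0>0$. We have $\log Ee^{x(\chi-\pi)}\le\pi(e^x-1-x)\le\pi x^2e^{x_+}/2$. Therefore, for all $\lambda\le\lambda_0$ and large $n$,
$$\log E(e^{\lambda\varepsilon}\mid X)\le\lambda^2\sigma_0^2/2+2\lambda^2\pi L^2e^{2\lambda_0L}\le\lambda^2\sigma^2/2.\tag{S.4}$$
The last step uses (S.3) and the fact that $L\to\infty$ uniformly on $\Gamma_j$.

Now choose $\lambda_0$ so that $e^{-\lambda_0^2\eta\sigma^2/2}\le\eta/2$. For $\lambda>\lambda_0$, (S.3) gives
$$E(e^{\lambda\varepsilon}\mid X)\le e^{\lambda^2\sigma_0^2/2}+\pi e^{\lambda L}\le e^{\lambda^2\sigma^2/2}.$$

Let $P_j$ agree with $Q_j$ on $\Gamma_j$ and have $N(0,\sigma_0^2)$ errors elsewhere. Then $P_j\in\mathcal P_n$. The total variation distance between $P_j^n$ and $Q_j^n$ is at most $nP(\Gamma_j^c)\to0$.

**The likelihood ratio.** Reveal $(X,C,\chi,(1-\chi)Y)$, which determines the observed data. The law of $(X,C,\chi)$ is the same under $Q_j$ and $Q_0$. Under $Q_j$, the log likelihood ratio of one revealed observation against $Q_0$ is
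$$\ell=(1-\chi)(\zeta Z+\zeta^2/2),\qquad\zeta=\frac{\phi_j}{(1-\pi)\sigma_0}.$$
Since $B(t_n)=n^{-o(1)}$, on $\{c+r_0V<t_n\}$ we have $\phi_j=0$ unless $|W_j|>\log n$. That region contributes negligibly. By Lemma 1,
$$E\ell\le\{1+o(1)\}(1-\eta)I\{\alpha^+/(1-\eta)\}=\{1+o(1)\}(1-\eta)^{-1-\gamma}I(\alpha^+).$$
Also $E\ell^2\le E(\zeta^2+\zeta^4/4)=O\{I(\alpha^+)\}$, because $|\zeta|\le1$ when $|W_j|\le\log n$.

Choose $\eta$ so that $(1-\eta)^{-1-\gamma}(1-\delta)<1-3\delta/4$. As $\log(p/d)\to\infty$, Chebyshev's inequality shows that $\sum_i\ell_i\le(1-\delta/2)\log(p/d)$ with $Q_j^n$-probability tending to one, uniformly in $j$.

For any procedure, let $\mathcal G_j=\{2j\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d\}$. Then $\sum_jQ_0^n(\mathcal G_j)\le d$, and a change of measure gives
$$\frac1N\sum_jP_j^n(\mathcal G_j)\le o(1)+(p/d)^{1-\delta/2}\,\frac dN\to0.$$
Success under $P_j$ implies $\mathcal G_j$. This proves Theorem 1.

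For Theorem 4, take $\eta=1/2$ and $\sigma_0^2=\sigma^2/2$, but replace $\sigma$ by a larger constant $\sigma_1$ in $w$, $\pi$ and $B$. Then (S.3) holds with $\sigma_1$, and (S.4) still holds with $\sigma$. Hence $P_j$ belongs to the enlarged class. By Lemma 1, both $E\ell$ and $E\ell^2$ are at most $\alpha^{2+\sigma_1^2/r^2+o(1)}$. This is $o(1/n)$ when $\sigma_1$ is large, so the change of measure applies with $\delta=1/2$. ∎

### S3. Proofs of Propositions 1 and 2

**Proposition 1.** By (4.3), $s\log p\le4r^2n^{1-c_0}$. With probability tending to one, $\max_i|X_i^{\mathsf T}\beta|\le\log n$. Given such covariates, the variables $\Delta_i^cY_i^c/G(Y_i^c)-E(Y_i^c\mid X_i)$ are independent, centered and sub-Gaussian with norm $O(\log n)$. A union bound over the subsets picked out by $\mathcal A$, together with (S.2), gives
$$\sup_{A\in\mathcal A}\left|\mathbb P_1[\{\widetilde Y-E(Y^c\mid X)\}\mathbf 1_A]\right|=O_P\left(\log n\sqrt{s\log p/n_1}\right)=o_P(h_n).$$
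Thus, by (4.1), $\beta$ satisfies (4.2) with probability tending to one. By (S.1), we may also assume that $\sup_A|\mathbb P_1(A)-P(A)|\le h_n$.

Label $\beta$ and $\tilde\beta$ as $u$ and $v$ so that $\|u\|_\Sigma\ge\|v\|_\Sigma$. Then $\|u\|_\Sigma\ge r$. Suppose $\rho=\|u-v\|_\Sigma>0$, and consider
$$A=\{x:x^{\mathsf T}u\le c-t_n-1,\ x^{\mathsf T}(u-v)\le-\rho\}\in\mathcal A.$$
Since $u^{\mathsf T}\Sigma(u-v)\ge0$, Slepian's inequality gives
$$P(A)\ge\bar\Phi\{(t_n+1-c)/r\}\bar\Phi(1)\ge e^{-Mt_n^2}.$$
In particular, $\mathbb P_1(A)\ge e^{-Mt_n^2}/2$.

On $A$ we have $(x^{\mathsf T}v)\wedge(c-t_n)\ge x^{\mathsf T}u+(\rho\wedge1)$. Combining the left inequality of (4.2) for $v$ with the right one for $u$ yields
$$\rho\wedge1\le B(t_n)+4h_ne^{Mt_n^2}=o(\rho_n).\qquad∎$$

**Proposition 2.** Bernstein's inequality and (S.2) show that all the averages $\mathbb P_1(\widetilde Y\mathbf 1_A)$ and $\mathbb P_1(\widetilde YX_k\mathbf 1_A)$ are simultaneously within $O_P(\log n\sqrt{\log p/n})$ of $E(Y^c\mathbf 1_A)$ and $E(Y^cX_k\mathbf 1_A)$. The error from $\widehat G$ is bounded here by the Cauchy–Schwarz inequality. Each candidate $A$ has probability $\bar\Phi(t_n)=n^{-o(1)}$.

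Given $A=\{\iota x_j\ge t_n\}$ with $\iota=\pm1$, the variable $Y-\iota\beta_jt_n$ has bounded sub-Gaussian norm. Hence $E(Y^c\mid A)=\min(\iota\beta_j,0)t_n+O(1)$. With probability tending to one, the chosen set therefore has $\iota\beta_j\le-b_0/2$. For any such set,
$$E\{b(X)^2\mid A\}\le E\{(Y-c)_+^2\mid A\}\le Me^{-t_n^2/M}.$$

Let $\theta_k=E(Y^cX_k\mid A)/E(X_k^2\mid A)$. Given $A$, the coordinates of $X$ are orthogonal, with second moments at least one. Bessel's inequality gives $\|\theta-\beta\|^2\le E\{b(X)^2\mid A\}$. With $\mathcal U$ the union of the supports of $\tilde\beta$ and $\beta$,
$$\|\tilde\beta-\beta\|\le2\|(\hat\theta-\beta)_{\mathcal U}\|\le2\sqrt{2s}\,\|\hat\theta-\theta\|_\infty+2\|\theta-\beta\|=o_P(\rho_n).\qquad∎$$

### S4. The residuals

Under the conditions of Theorem 2, or of Theorem 3 with $M_0\ge1$, we have $\log p\le2nI(\alpha)\log n$ for large $n$. By (3.2), condition (4.3) follows. Consequently,
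$$n^{-1/2}\log n=o(\alpha),\qquad s+K=O(\alpha^{-2})=o(d).$$

From now on, condition on a first block for which (S.2) holds and $\|\tilde\beta-\beta\|_\Sigma\le\rho_n$. For a new observation, let $D=X^{\mathsf T}(\beta-\tilde\beta)$ and
$$\mathcal E=\{|D|\le\rho_n\log n,\ t_n\le c-U\le\log n\}.$$
The event $\{c-U\ge t_n\}\setminus\mathcal E$ has negligible probability.

**Lemma 2.** *If $U\le c$, then $|R|\le M(|\varepsilon|+|D|)$. Uniformly on $\mathcal E$,*
$$E(R\mid X)=D-b(X)+o(\alpha),\qquad 0\le b(X)\le\{2+o(1)\}H,\qquad E(R^2\mid X)\le\sigma^2+o(1).$$

*Proof.* If $U\le c$, then $|Y^c-U|\le|\varepsilon+D|$. Also $\widehat G\ge\delta_1/2$ on $(-\infty,c]$. This gives the bound on $R$.

The formula for the mean follows from $E(\Delta^c\mid X,Y)=G(Y^c)$, (2.1) and (S.2). On $\mathcal E$, we have $|\log B(c-U-D)-\log B(c-U)|\le M\rho_n\log^2n\to0$, which bounds $b$.

Finally,
$$E(R^2\mid X)\le E\{(\varepsilon+D)^2G(Y^c)/\widehat G(Y^c)^2\mid X\}.$$
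If $\varepsilon\le t_n/2$, then $Y^c\le c-t_n/2+1\to-\infty$, so $G/\widehat G^2\to1$ uniformly. By B2, the event $\varepsilon>t_n/2$ contributes $o(1)$, and $E(\varepsilon^2\mid X)\le\sigma^2$. ∎

### S5. Proof of Theorem 2

Only indices with $\tilde\beta_j=0$ need to be considered. Write $I=I(\alpha)$, $J=2\sigma^2I$ and $\mu_j=E(\psi_jR)$.

Since $\operatorname{Cov}(W_j,X_k)=\mathbf 1\{j=k\}/\sqrt{\Omega_{jj}}$, these $W_j$ are standard normal and jointly independent of $U$. Moreover, $\psi_j\ne0$ implies $c-U\ge t_n$ for large $n$. The quantity $v=E(\psi_j^2\mid U)$ does not depend on $j$, and $v\le\alpha^2e^{-H^2/(2\alpha^2)}$. Lemma 1 gives
$$E\psi_j^2=\{1+o(1)\}J,\qquad E\{(\alpha+H)\sqrt v\}\le M\alpha^2Ee^{-H/\alpha}=O(J),\tag{S.5}$$
with the convention $\infty\cdot0=0$.

Let $\bar b=b(X)\mathbf 1_{\mathcal E}$. The variable $W_j$ is independent of $(U,\ D-\beta_jW_j/\sqrt{\Omega_{jj}})$, and $\psi_j$ is odd in $W_j$. Lemma 2 and (S.5) therefore give, uniformly in $j$,
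$$\mu_j=\beta_j\Omega_{jj}^{-1/2}E(\psi_jW_j)-E(\psi_j\bar b)+o(J).\tag{S.6}$$

**Active indices.** Kantorovich's inequality gives $\Omega_{jj}\le(K+1)^2/(4K)$, so $|\beta_j|\Omega_{jj}^{-1/2}\ge\alpha$. By the definition of $\psi_j$,
$$\alpha E(\psi_jW_j)=E\psi_j^2+E(H|\psi_j|).$$
Since $E(\psi_jH)=0$, Lemma 2 gives
$$|E(\psi_j\bar b)|=|E\{\psi_j(\bar b-H)\}|\le\{1+o(1)\}E(H|\psi_j|).$$
By (S.5) and (S.6), it follows that $\operatorname{sgn}(\beta_j)\mu_j\ge\{1-o(1)\}J$.

**Inactive indices.** The correlation matrix $\Lambda$ of the $W_j$ has largest eigenvalue at most $K$. Given $U$, expand the common odd function defining $\psi_j$ in orthonormal Hermite polynomials, with coefficients $f_l$. The conditional covariance matrix of the $\psi_j$ is $\sum_{l\ge1}f_l^2\Lambda^{\circ l}$, where $\circ$ denotes the entrywise power and $\sum_lf_l^2=v$.

By the Schur product theorem, each $\Lambda^{\circ l}$ has largest eigenvalue at most $K$. Hence
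$$\sum_j\{E(\psi_j\bar b\mid U)\}^2\le KvE(\bar b^2\mid U)\le9KvH^2.$$
Minkowski's inequality and (S.5) yield $\sum_j\{E(\psi_j\bar b)\}^2=O(KJ^2)$. Thus, for fixed $\eta>0$, only $O(K)=o(d)$ inactive indices have $|\mu_j|>\eta J$.

**Deviations.** We use $e^x\le1+x+x^2e^{|x|}/2$. On $\mathcal E\cap\{|\varepsilon|\le\log n\}$, we have $|\psi_jR|\le M\alpha\log^2n\to0$. Elsewhere $|\psi_jR|\le|\varepsilon|+|D|$, and $\psi_j\neq0$ has negligible probability, so the contribution is negligible by the Cauchy–Schwarz inequality. Lemma 2 now gives, for $|\lambda|\le1$,
$$\log Ee^{\lambda\psi_jR/\sigma^2}\le\lambda\mu_j/\sigma^2+\{\lambda^2+o(1)\}I.$$

Let $q=(1-\eta)n_2J$. For an inactive index with $|\mu_j|\le\eta J$, take $\lambda=\pm1$ to obtain
$$P(|S_j|\ge q)\le2\exp[-\{1-4\eta-o(1)\}nI].$$
For an active index, take $\lambda=-\eta\operatorname{sgn}(\beta_j)$ to obtain
$$P(|S_j|\le q)\le\exp[-\{\eta^2-o(1)\}nI].$$

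Choose $\eta$ so that $(1+\delta)(1-5\eta)>1$. The expected number of inactive indices with $|S_j|\ge q$ is then $o(d)$. Since $\log s=o(nI)$, all the active indices under consideration exceed $q$ with probability tending to one. Finally, $s=o(d)$, so with probability tending to one $\widehat{\mathcal M}_1$ has room for the support of $\tilde\beta$ and for every index exceeding $q$. ∎

### S6. Proof of Theorem 3

The count $m$ is binomial. By Lemma 1, its mean is of order $nI(\alpha)/\alpha^2$. Hence, with probability tending to one,
$$m\alpha^2\ge(M_0/M)\log p,\qquad s\log p\le(M/M_0)m,\tag{S.7}$$
where $M$ does not depend on $M_0$.

**The design.** Given $\mathcal T$, the rows of the retained design matrix $\mathbf X$ are i.i.d. The standardized index $U'=U/\|\tilde\beta\|_\Sigma$ satisfies $|U'|\ge1$ on these rows for large $n$. For $\|u\|_\Sigma=1$, write $X^{\mathsf T}u=xU'+yZ$, where $x^2+y^2=1$ and $Z$ is standard normal and independent of $U'$.

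With probability at least $\bar\Phi(1)>0.158$, we have $|Z|\ge1$ and the two terms do not have opposite signs. In that case $|X^{\mathsf T}u|\ge1$. Apply (S.1) with deviation $0.03$ to the sets $\{|x^{\mathsf T}u|<1\}$, and use (S.7). For large $M_0$, with probability tending to one,
$$\|\mathbf Xu\|^2\ge m\|u\|_\Sigma^2/8\quad\text{for all $2s$-sparse }u.\tag{S.8}$$

**The response.** With probability tending to one, every retained observation satisfies $\mathcal E$. Condition on the covariates. By Lemma 2, the response vector in (2.3) is $\mathbf X\beta+g+e$, where $\|g\|_\infty\le\alpha/32$ and $e$ has independent centered entries with bounded sub-Gaussian norm. In particular, $\|g\|^2\le\omega/8$.

**Comparison of models.** Let $\mathcal M\ne\mathcal M_\star$, with $|\mathcal M|\le s$, omit $k_1$ active indices and include $k_2$ inactive ones. Put $k=k_1+k_2$. Let $\mathsf P_{\mathcal M}$ be the projection onto the columns in $\mathcal M$, and define
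$$\mathsf Q_1=\mathsf P_{\mathcal M\cup\mathcal M_\star}-\mathsf P_{\mathcal M},\qquad\mathsf Q_2=\mathsf P_{\mathcal M\cup\mathcal M_\star}-\mathsf P_{\mathcal M_\star}.$$
Both are projections of rank at most $k$.

A $1/2$-net of the unit sphere in the range of $\mathsf Q_l$ gives $P\{\|\mathsf Q_le\|^2>M(k+x)\}\le e^{-x}$. There are at most $p^k$ models for each $k$. Taking $x=2k\log p$ shows that, with probability tending to one, $\|\mathsf Q_le\|^2\le Mk\log p$ for all models and for $l=1,2$.

We have $\mathsf Q_1\mathbf X\beta=\mathbf Xu$ for a $2s$-sparse $u$ that agrees with $\beta$ on $\mathcal M_\star\setminus\mathcal M$. By (S.8),
$$\|\mathsf Q_1\mathbf X\beta\|^2\ge mk_1a^2/(8K)\ge4\omega k_1.$$
Using $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$, the criterion (2.3) at $\mathcal M$ minus its value at $\mathcal M_\star$ is
$$\begin{aligned}&\|\mathsf Q_1(\mathbf X\beta+g+e)\|^2-\|\mathsf Q_2(g+e)\|^2+\omega(k_2-k_1)\\&\qquad\ge\omega k-4\|g\|^2-Mk\log p\ \ge\ k(\omega/2-M\log p).\end{aligned}$$
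By (S.7), this is positive when $M_0$ is large. ∎
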